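# Active Learning with Misspecified Beliefs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fudenberg, Romanyuk and Strack determined the long-run beliefs and actions of a Bayesian who experiments in continuous time and entertains two models of his payoffs, both possibly wrong. I give a short, self-contained proof of their characterization and of the theorem on optimal behavior on which it rests. The value function is the minimizer of an explicit convex energy, and one first-order condition yields its convexity, its smoothness and the Bellman equation. No existence or regularity theorem from stochastic control is needed.

## 1 Introduction

An agent who learns by doing chooses his own data. If none of his models is correct, the action that one model recommends may produce evidence for another, so his beliefs need not settle down. Fudenberg, Romanyuk and Strack (2016, 2017), henceforth FRS, determined when they do, for an agent with two models and any discount rate.[^1] Their result has two parts. Their Theorem 1 says that an optimal Markov strategy exists and that the value function is a classical solution of the Bellman equation. Their Proposition 1 uses this to characterize long-run beliefs. This paper proves both.

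The hard part is the Bellman equation, which degenerates at extreme beliefs and under uninformative actions. FRS set up an auxiliary problem of control and stopping, change the state variable, apply the regularity theorem of Strulovici and Szydlowski (2015), and then show that the auxiliary solution solves the original problem.

The proof here replaces these steps with one observation. Solved for the second derivative, the Bellman equation reads $v''=f(p,v)$, where $f$ is nonnegative and nondecreasing in $v$. This is the first-order condition for minimizing a convex energy. The singularities of $f$ at extreme beliefs do no harm, because the myopic value function has finite energy. An uninformative action only puts a jump in $f$, which preserves convexity of the energy.

Given the value function, the long-run characterization follows from one local martingale, without the boundary classification theorem and the two integral tests that FRS use. The argument does not need their assumption that no two actions are informationally equivalent. It also covers the case in which the two models fit equally well at an extreme belief.

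The ingredients have precedents. Writing the Bellman equation in terms of opportunity cost per unit of information is familiar from Bolton and Harris (1999) and Keller and Rady (1999); see also Moscarini and Smith (2001) and Campbell *et al.* (2025). Energy minimization and two-sided bounds on the second derivative are standard for obstacle problems (Kinderlehrer and Stampacchia (1980)), and Brezis and Evans (1979) treated a two-action Bellman equation as a variational inequality. I am not aware of an earlier use of the energy below in this problem. The local martingale comes from the classical scale function, which FRS also use. That part of my argument is the reasoning behind Karatzas and Shreve (1991, Proposition 5.5.22), cut down to what this model requires.

The study of misspecified learning goes back to Berk (1966), and Nyarko (1991) showed that beliefs can cycle when data are endogenous. Later work includes Esponda *et al.* (2021), Fudenberg *et al.* (2021), the martingale method of Frick *et al.* (2023), and the two-model classification for Thompson sampling of Dai *et al.* (2026). These papers are set in discrete time and do not treat the control problem solved here.

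[^1]: Result numbers and comparisons refer to the February 2016 version.

## 2 The Model

At each time $t\ge0$ the agent chooses $a_t$ from a finite set $A$ and observes the payoff
$$
d\pi_t=\tilde\pi(a_t)\,dt+\sigma(a_t)\,dW_t ,
$$
where $\sigma>0$ and $W$ is a Brownian motion under the objective measure $\tilde{\mathbb P}$. The agent believes that the drift is $\pi^0$ or $\pi^1$ rather than $\tilde\pi$. Each $\pi^i$ has a unique maximizer $a^i$. His *belief* $p_t$ is the posterior probability of $\pi^1$, and $\mathbb E$ denotes his subjective expectation. Write
$$
\pi^p(a)=p\pi^1(a)+(1-p)\pi^0(a),\qquad m(p)=\max_a\pi^p(a),\qquad I(a)=\frac{\pi^1(a)-\pi^0(a)}{\sigma(a)} .
$$

An action is *informative* if $I(a)\neq0$. I assume that some action is informative, since otherwise beliefs never move. The payoff of an uninformative action does not depend on $p$. Let $a^u$ be a best uninformative action and $g$ its payoff, with $g=-\infty$ if there is none.

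A strategy is an action process that is progressively measurable with respect to the agent's information. It is *Markov* if $a_t=s(p_t)$ for a Borel function $s$. Stochastic differential equations are understood in the weak sense.[^2] For a discount rate $r\in(0,\infty)$, the value function is the supremum over strategies
$$
v_r(p_0)=\sup\ \mathbb E\int_0^\infty re^{-rt}\,d\pi_t=\sup\ \mathbb E\int_0^\infty re^{-rt}\pi^{p_t}(a_t)\,dt .
$$
The myopic agent, $r=\infty$, maximizes $\pi^{p_t}(a)$ at each instant, so $v_\infty=m$.

[^2]: FRS (footnote 4) ask for strong solutions, and admit the piecewise constant Markov strategies as having them. The optimal strategy constructed below is piecewise constant. Appendix B shows that the two solution concepts give the same value, and that an optimum need not exist if strong solutions are insisted on.

## 3 Illustrative Example: A Seller with Three Prices

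In the leading example of FRS, $A=\{-1,0,1\}$, the volatility is constant, and
$$
\pi^p(1)=4p-3,\qquad \pi^p(-1)=1-4p,\qquad \pi^p(0)=0,\qquad \tilde\pi(a)=-a^2-\eta\quad(\eta>0).
$$
Put $q=\min\{p,1-p\}$. Where the seller experiments, his Bellman equation rearranges to
$$
v''=\frac{r\sigma^2\,(v-1+4q)}{8q^2(1-q)^2}.
$$
This describes an elastic string pinned at height 1 at both ends and pulled down by a force proportional to $r$. The uninformative price is a floor at height 0, and the seller stops learning where the string rests on it.

The results below show that his beliefs converge exactly when the string touches the floor. It does so for the myopic seller, since $m=0$ on $[1/4,3/4]$. For finite $r$, compare energies, as defined in (4.3). A string that touches the floor has energy at least $\frac12\int (w')^2\ge2$. The flat string has energy at most $\int_0^1 r\sigma^2(1-q)^{-2}dp=2r\sigma^2$. So a seller with $r<1/\sigma^2$ experiments forever, and his beliefs oscillate. FRS find the exact threshold, $6/\sigma^2$, by solving the equation.

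## 4 Learning and Optimization

### 4.1 Evolution of Beliefs

Let $p_0\in(0,1)$ and $R_t=\log\frac{p_t}{1-p_t}$. Bayes' rule with Girsanov's likelihood ratio gives
$$
dR_t=\frac{I(a_t)}{\sigma(a_t)}\big(d\pi_t-\pi^{1/2}(a_t)\,dt\big).
$$
The coefficients are bounded, so $p_t\in(0,1)$ at all times. Subjectively, $d\pi_t=\pi^{p_t}(a_t)dt+\sigma(a_t)dZ_t$ for a Brownian motion $Z$, which gives the usual filtering equation (Liptser and Shiryaev (2001, Theorem 9.1))
$$
dp_t=p_t(1-p_t)I(a_t)\,dZ_t. \tag{4.1}
$$
Objectively,
$$
dR_t=\Delta(a_t)\,dt+I(a_t)\,dW_t,\qquad \Delta(a)=\frac{I(a)\big(\tilde\pi(a)-\pi^{1/2}(a)\big)}{\sigma(a)} . \tag{4.2}
$$
The drift $\Delta(a)$ is positive exactly when $\tilde\pi(a)$ is closer to $\pi^1(a)$ than to $\pi^0(a)$.

### 4.2 The Energy

Fix $r<\infty$. For informative $a$, let
$$
c_a(p,y)=\frac{y-\pi^p(a)}{I(a)^2}
$$
be the cost of $a$ per unit of information, measured against the value $y$. Let $c=\min_a c_a$, where the minimum is over informative actions. For $p\in(0,1)$ define
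$$
k(p)=\frac{2r}{p^2(1-p)^2},\qquad
f(p,y)=\begin{cases}k(p)\,c(p,y)&\text{if }y>m(p),\\[2pt] 0&\text{if }y\le m(p).\end{cases}
$$
The function $f$ is nonnegative and locally bounded, and it is nondecreasing and left-continuous in $y$. On $\{y>g\}$ it equals $k\max\{c,0\}$, so it is jointly continuous there.

Let $\mathcal W$ be the set of absolutely continuous functions on $[0,1]$ that have a square-integrable derivative and agree with $m$ at $0$ and $1$. The *energy* of $w\in\mathcal W$ is
$$
\mathcal E(w)=\int_0^1\left[\frac12w'(p)^2+\int_{m(p)}^{w(p)}f(p,y)\,dy\right]dp . \tag{4.3}
$$

**Lemma 1.** *The energy has a minimizer $w\in\mathcal W$. This function is convex, $w\ge m$, and $w'$ is locally Lipschitz on $(0,1)$. The set $S=\{w=g\}$ is a closed interval, possibly empty. On $(0,1)\setminus S$, $w$ is twice continuously differentiable and $w''=k(p)\,c(p,w(p))$.*

All proofs are in Appendix A.

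### 4.3 Optimal Behavior

Let $S_r=\{p:v_r(p)=g\}$. The Bellman equation is
$$
v_r(p)=\max_{a\in A}\left\{\pi^p(a)+\big[I(a)p(1-p)\big]^2\,\frac{v_r''(p)}{2r}\right\}, \tag{4.4}
$$
where the last term is read as zero if $p\in S_r$ or $r=\infty$.

**Theorem 1.** *Let $r\in(0,\infty]$.*

*i) The value function is continuous and convex in $p$. It is continuous in $r$, uniformly in $p$, and $v_r\to v_\infty$ uniformly as $r\to\infty$.*

*ii) If $r<\infty$, then $v_r$ is the minimizer in Lemma 1. It is twice continuously differentiable on $\{p\in(0,1):v_r(p)>g\}$ and satisfies (4.4) on $(0,1)$.*

*iii) If $r<\infty$ and $p_0\in(0,1)$, a strategy is optimal if and only if, almost surely and for almost every $t$, the action $a_t$ attains the maximum in (4.4) at $p_t$.*

*iv) Some Markov strategy $s_r^*$ is optimal from every prior. It attains the maximum in (4.4) at every $p\in(0,1)$, is uninformative exactly on $S_r$, and is piecewise constant with finitely many pieces.*

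FRS state that an optimal strategy attains the maximum at each belief. This has to be understood up to null sets, as in (iii), because switching to another informative action at a single belief outside $S_r$ changes neither beliefs nor payoffs.

The long-run analysis needs one more fact about optimal behavior.

**Lemma 2.** *Let $i\in\{0,1\}$, and suppose that $v_r>g$ at all interior beliefs near $i$. Then $a^i$ is informative, and it is the only maximizer in (4.4) at interior beliefs near $i$.*

Intuitively, if information were still costly in the limit of certainty, the curvature of $v_r$ would be too large for $v_r$ to stay bounded.

## 5 Long-Run Beliefs and Actions: Complete Characterization

Fix an optimal Markov strategy $s$. As in FRS, the agent takes an uninformative action on $S_r$, and $s$ attains the maximum in (4.4) at every interior belief.[^3] Thus the steady states are $0$, $1$ and the points of $S_r$.

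Suppose that $p_0$ is not a steady state, and let $(\underline p,\overline p)$ be the component of $(0,1)\setminus S_r$ that contains it. An endpoint is *attracting* if $p_t$ converges to it with positive objective probability, and *repelling* otherwise.

**Proposition 1.**

1. *$\overline p$ is attracting if and only if $\overline p<1$ or $\Delta(a^1)>0$.*
2. *$\underline p$ is attracting if and only if $\underline p>0$ or $\Delta(a^0)<0$.*
3. *If some endpoint is attracting, then $\tilde{\mathbb P}$-almost surely $p_t$ converges to $\underline p$ or $\overline p$. The action is then eventually constant: it is $a^i$ if the limit is $i\in\{0,1\}$, and uninformative otherwise.*
4. *If both endpoints are repelling, then $\tilde{\mathbb P}$-almost surely $\liminf p_t=0$ and $\limsup p_t=1$, and both $a^0$ and $a^1$ are played at arbitrarily late times.*

The proof rescales the belief so that it becomes an objective local martingale. An endpoint then attracts exactly when it lies at a finite distance on the new scale. By Lemma 2, the slope of this scale is an exponential function of the log-odds near a corner, so only the sign of the exponent matters.

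[^3]: The second requirement loses no generality. By Theorem 1(iii), replacing $s$ with $s_r^*$ wherever $s$ fails to maximize changes the action only at a null set of times. This holds objectively as well, since the two measures are equivalent over finite horizons. As for the first requirement, if $S_r$ is a single interior point the agent could also experiment through it. The proof then applies with $(\underline p,\overline p)=(0,1)$.

## 6 Conclusion

The proof uses two features of the model. Beliefs are a subjective martingale, so the Bellman equation has no first-derivative term. Beliefs are also one-dimensional, so the equation can be solved for the second derivative. Together these turn the agent's problem into a convex minimization. With three or more subjective states the second feature is lost, and the argument does not directly extend.

# Appendix

## A Proofs

The proofs use three textbook facts.

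**(F1)** If $b$ and $\beta$ are bounded Borel functions and $|\beta|$ is bounded away from zero, then $dX=b(X)dt+\beta(X)dW$ has a weak solution, which is unique in law (Karatzas and Shreve (1991, Theorem 5.5.15)).

**(F2)** Itô's formula holds for functions of one variable with a locally Lipschitz derivative, with any Borel version of the second derivative (Revuz and Yor (1999, VI.1.5 and VI.1.6)).

**(F3)** For a continuous local martingale $M$, almost surely either (a) $\langle M\rangle_\infty<\infty$ and $M_t$ has a finite limit, or (b) $\limsup M_t=+\infty$ and $\liminf M_t=-\infty$ (Revuz and Yor (1999, V.1.8)).

### A.1 Proofs of Lemma 1, Theorem 1 and Lemma 2

**Proof of Lemma 1.** *Existence.* The inner integral in (4.3) is a nonnegative, convex and continuous function of $w(p)$. It vanishes when $w=m$, so $\mathcal E(m)<\infty$. Let $(w_n)$ be a minimizing sequence. By convexity and the parallelogram law,
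$$
\frac18\int_0^1(w_n'-w_j')^2\,dp\ \le\ \frac{\mathcal E(w_n)+\mathcal E(w_j)}2-\mathcal E\Big(\frac{w_n+w_j}2\Big)\ \le\ \frac{\mathcal E(w_n)+\mathcal E(w_j)}2-\inf\mathcal E\ \to\ 0 .
$$
So there is $w\in\mathcal W$ such that $w_n'\to w'$ in $L^2$ and $w_n\to w$ uniformly. By Fatou's lemma, $w$ is a minimizer.

*First-order condition.* Let $\psi\ge0$ be smooth with compact support in $(0,1)$. Divide the two inequalities $\mathcal E(w\pm\varepsilon\psi)-\mathcal E(w)\ge0$ by $\varepsilon$ and let $\varepsilon\downarrow0$. Since $f$ is locally bounded, dominated convergence gives
$$
\int f(p,w)\,\psi\,dp\ \le\ -\int w'\psi'\,dp\ \le\ \int f(p,w+)\,\psi\,dp,
$$
where $f(p,y+)$ is the right limit in $y$. That is, as distributions on $(0,1)$,
$$
0\ \le\ f(p,w)\ \le\ w''\ \le\ f(p,w+). \tag{A.1}
$$

*Consequences.* By (A.1), $w''$ is a nonnegative, locally bounded function. Hence $w$ is convex and $w'$ is locally Lipschitz.

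Suppose that the open set $\{w<m\}$ is nonempty, and take one of its components. There (A.1) gives $w''=0$, and $w=m$ at the two ends, so $w$ is a chord of $m$. But a chord of a convex function cannot lie below it. Hence $w\ge m$.

It follows that $c(p,w)\ge0$, and that $S=\{w\le g\}$ is a closed interval. On $(0,1)\setminus S$, both $f(p,w)$ and $f(p,w+)$ equal the continuous function $k(p)c(p,w)$, so (A.1) gives the last claim. □

**Proof of Theorem 1.** Let $r<\infty$, and take $w$ and $S$ from Lemma 1. Since $w$ is constant on the interval $S$, we may choose the version of $w''$ that vanishes there. Define the *loss*
$$
L(p,a)=w(p)-\pi^p(a)-I(a)^2\,\frac{w''(p)}{k(p)} .
$$

*Step 1: the Bellman equation.* By Lemma 1:

- If $p\notin S$ and $a$ is informative, then $L=I(a)^2\,[c_a(p,w)-c(p,w)]\ge0$, with equality exactly when $a$ minimizes $c_a(p,w)$.
- If $p\notin S$ and $a$ is uninformative, then $L\ge w-g>0$.
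- If $p\in S$, then $L=w-\pi^p(a)\ge0$, with equality for $a^u$.

So $L$ is bounded and $\min_aL(p,a)=0$. This is (4.4) for $w$, and the maximizers in (4.4) are the actions with zero loss.

*Step 2: a strategy with zero loss.* Order the actions. Let $s_r^*(p)$ be $a^u$ on $S$, and the first minimizer of $c_a(p,w(p))$ elsewhere.

Each difference $c_a(p,w(p))-c_b(p,w(p))$ is a multiple of $w$ plus an affine function, so it is convex or concave. Its sign is therefore piecewise constant with finitely many pieces, and so is $s_r^*$.

Under $s_r^*$ the equation for $R$, subjective or objective, has bounded coefficients, and its volatility is bounded away from zero in absolute value until the belief reaches $S$. So the belief process exists by (F1) up to that time, and is constant afterwards.

*Step 3: verification.* Take any strategy and any $p_0\in(0,1)$. By (4.1) and (F2),
$$
e^{-rt}w(p_t)+\int_0^t re^{-r\tau}\big[\pi^{p_\tau}(a_\tau)+L(p_\tau,a_\tau)\big]d\tau
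$$
is a subjective local martingale. It is bounded, so it is a martingale. Letting $t\to\infty$ gives
$$
\mathbb E\int_0^\infty re^{-rt}\pi^{p_t}(a_t)\,dt\ =\ w(p_0)-\mathbb E\int_0^\infty re^{-rt}L(p_t,a_t)\,dt . \tag{A.2}
$$
Thus no strategy earns more than $w(p_0)$. A strategy earns exactly this amount if and only if its loss is almost surely zero at almost every time, as is true of $s_r^*$.

If $p_0\in\{0,1\}$, the belief never moves, and $s_r^*$ earns the maximal payoff $m(p_0)=w(p_0)$. Hence $v_r=w$. This proves (ii)–(iv) for $r<\infty$, as well as continuity and convexity in $p$.

For $r=\infty$, the function $m$ is convex and piecewise affine. Take $s_\infty^*$ to be $a^u$ on $S_\infty$ and the first maximizer of $\pi^p$ elsewhere.

*Step 4: dependence on $r$.* Let $K=\max_{i,a}|\pi^i(a)|$ and $\bar I=\max_a|I(a)|$. Evaluating each strategy at two finite discount rates gives
$$
|v_r-v_{r'}|\le K\int_0^\infty\big|re^{-rt}-r'e^{-r't}\big|\,dt,
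$$
which tends to zero as $r'\to r$. Next, $m$ is $2K$-Lipschitz, and (4.1) gives $\mathbb E|p_t-p_0|\le\bar I\sqrt t/4$. Since $\pi^{p_t}(a_t)\le m(p_t)$,
$$
0\le v_r-m\le\frac{K\bar I}{2}\int_0^\infty re^{-rt}\sqrt t\,dt\le\frac{K\bar I}{2\sqrt r}. \qquad\square
$$

**Proof of Lemma 2.** By symmetry, take $i=1$. If $r=\infty$, then $a^1$ is the only maximizer near 1 by continuity, and it is informative because $m>g$ there.

Let $r<\infty$. The function $h(p)=c(p,v_r(p))$ is continuous and nonnegative on $[0,1]$, and $v_r''=kh$ near 1. If $h(1)>0$, then $v_r''\ge\varepsilon(1-p)^{-2}$ near 1 for some $\varepsilon>0$. Integrating twice gives $v_r(p)\to\infty$ as $p\to1$, which is impossible. Hence
$$
0=h(1)=\min_{a\text{ informative}}\frac{m(1)-\pi^1(a)}{I(a)^2}.
$$
So $a^1$ is informative and is the only minimizer of $c_a(p,v_r(p))$ at $p=1$. By continuity it is the only minimizer nearby. By Step 1 above, these minimizers are the maximizers in (4.4). □

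### A.2 Proof of Proposition 1

Work under $\tilde{\mathbb P}$, and regard $s$ as a function of the log-odds. Let $J=(\underline R,\overline R)$ be the interval corresponding to $(\underline p,\overline p)$. The action is informative on $J$, and $R$ stops if it reaches a finite endpoint.

Put $\gamma(x)=2\Delta(s(x))/I(s(x))^2$ on $J$ and $\gamma=0$ elsewhere. This function is bounded, so
$$
\phi(x)=\int_{R_0}^x\exp\Big(-\int_{R_0}^y\gamma(z)\,dz\Big)dy
$$
has a positive, locally Lipschitz derivative, and $\phi''=-\gamma\phi'$ almost everywhere. By (4.2) and (F2), $M_t=\phi(R_t)$ is a continuous local martingale with
$$
M_0=0,\qquad \langle M\rangle_\infty=\int_0^\infty\phi'(R_t)^2I(a_t)^2\,dt .
$$

Let $\underline M<0<\overline M$ be the limits of $\phi$ at the ends of $J$. If $\overline R$ is finite, so is $\overline M$. If $\overline R=\infty$, Lemma 2 shows that for large $x$, $\phi'(x)$ is a positive multiple of $\exp\big(-2\Delta(a^1)x/I(a^1)^2\big)$. The lower end is symmetric. Therefore
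$$
\overline M<\infty\iff\overline p<1\ \text{ or }\ \Delta(a^1)>0,
\qquad
\underline M>-\infty\iff\underline p>0\ \text{ or }\ \Delta(a^0)<0. \tag{A.3}
$$

Now apply (F3). In case (a), $R_t$ converges in $[-\infty,\infty]$ because $\phi$ is strictly increasing. It cannot stay in $J$ forever and have a finite limit, since the integrand in $\langle M\rangle_\infty$ would then be bounded away from zero. So in case (a), $R_t$ converges to an endpoint of $J$ at which $\phi$ is finite, and it reaches that endpoint in finite time if the endpoint is finite. There are three consequences.

- If $\overline M=\infty$, neither (a) nor (b) allows $R_t\to\overline R$. So $\overline p$ is repelling.
- If $\overline M<\infty$, case (b) is impossible, so $p_t$ converges to an endpoint almost surely. Fatou's lemma for the nonnegative local martingale $\overline M-M_t$ gives $\tilde{\mathbb E}[M_\infty]\ge0>\underline M$. So $M_\infty=\overline M$ with positive probability, and $\overline p$ is attracting.
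- If $\underline M$ and $\overline M$ are both infinite, then $J=\mathbb R$ and case (a) is impossible. So (b) holds, which means that $\liminf p_t=0$ and $\limsup p_t=1$.

The first two points apply symmetrically to $\underline p$. With (A.3), this proves every claim about beliefs. The claims about actions follow from Lemma 2 at the corners, and from absorption in finite time at an interior endpoint. □

## B Weak and Strong Solutions

This appendix explains the choice of solution concept. Nothing in it is used in Appendix A.

*The value is the same under both concepts.* Let $r<\infty$, and let the agent reset his action to $s_r^*(p_t)$ only at multiples of $\delta>0$ and on first reaching $S_r$. This strategy is adapted to the observed payoffs, and (4.1) has a unique strong solution under it. The loss is zero at each reset and after reaching $S_r$. Off $S_r$ each $L(\cdot,a)$ is bounded and uniformly continuous, and the expected change in the belief since the last reset is at most $\bar I\sqrt\delta/4$. By (A.2), the payoff tends to $v_r(p_0)$ as $\delta\to0$.

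*If all nonzero $I(a)$ have the same sign, $s_r^*$ itself gives a unique strong solution.* Nakao (1972) proves pathwise uniqueness in (F1) when $\beta$ is also positive and of locally bounded variation. This applies because $s_r^*$ is piecewise constant, and weak existence with pathwise uniqueness gives a strong solution.

*Otherwise there may be no optimal strategy with a strong solution.* Take the seller of Section 3, with $r<1/\sigma^2$ and $p_0=1/2$. By Theorem 1(iii), any optimal strategy is informative at almost every time. So $R$ spends no time at 0, and $a_t=\operatorname{sgn}R_t$ for almost every $t$. Subjectively,
$$
dR_t=\frac{8}{\sigma^2}\tanh(R_t/2)\,dt+\frac4\sigma\operatorname{sgn}(R_t)\,dZ_t,\qquad R_0=0 .
$$
This is a version of Tanaka's equation: if $(R,Z)$ solves it, so does $(-R,Z)$. The two pairs have the same law, by (F1) and because $Z$ can be recovered from $R$. Hence $R$ is not a function of $Z$. Beneš *et al.* (1991) found the same phenomenon in another Bayesian control problem.
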